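\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title[Utility of dividends at small discount rates]{Optimal expected utility of dividends at small discount rates: sharp tail thresholds and the value of reinsurance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We maximize the expected discounted utility of dividends until ruin for an insurer with compound Poisson and Brownian risk, which buys reinsurance under the expected value principle. The utility is nonnegative, nondecreasing and concave, and it is smooth with positive risk aversion at the mean profit rate. We let the discount rate $\beta$ tend to zero, with initial reserves on the scale of the optimal reserve. For claims of finite variance, the value lost to risk obeys an explicit Airy law of order $\beta^{-1/3}$ if and only if the claim tail is $o(z^{-5})$ under proportional reinsurance, and if and only if it is $o(z^{-3})$ when all treaties are allowed. Under these conditions the rescaled reserve of every asymptotically optimal strategy, seen from an exponential time, converges to the Ferrari--Spohn diffusion. For heavier regularly varying tails with finite mean we find the exact asymptotics that replace this law. Finally, under a Cram\'er condition and non-cheap reinsurance, we determine the value function, and hence the value of reinsurance, up to a bounded error.
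\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Hubalek and Schachermayer \cite{HS} studied de Finetti's dividend problem for shareholders who value the dividend rate through a concave utility function, in a Brownian risk model. Liang and Palmowski \cite{LP} added proportional reinsurance. They worked with power utility, under an assumption that bounds the discount rate from below, and left other utilities for future work. For the Cram\'er--Lundberg model without reinsurance, the Hamilton--Jacobi--Bellman (HJB) equation was derived in \cite{BP}, and large initial reserves were studied in \cite{BCP}. For linear utility, Azcue and Muler \cite{AM} characterized the value with jumps and reinsurance as a viscosity solution, and Cohen and Young \cite{CY} bounded the error of the diffusion approximation when claims and safety loading become small.

These works leave three basic questions. How much capital should a risk-averse insurer hold? What is reinsurance worth to it? For which claims does the diffusion model give the right answer? We answer them for small discount rates, keeping the claim distribution and the loadings fixed. For power utility this is the same as letting the number of policies grow at a fixed discount rate.

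Let $B$ be a Brownian motion and $N$ an independent Poisson random measure with intensity $dt\,\nu(dz)$, both relative to a filtration satisfying the usual conditions. The measure $\nu$ on $(0,\infty)$ is finite, and $\bar\nu(z)=\nu(z,\infty)$. The aggregate claims are
\[
Y_t=at-bB_t+\int_0^t\!\!\int z\,N(dt',dz),
\]
where $a$ and $b$ are both positive or both zero. We assume $m=a+\int z\,\nu(dz)\in(0,\infty)$. The premium rate is $(1+\theta)m$ with $\theta>0$, and we put
\[
\mu=\theta m,\qquad \sigma^2=b^2+\int z^2\nu(dz)\in(0,\infty].
\]

A \emph{treaty} $T=(q,r)$ cedes a fraction $q\in[0,1]$ of the diffusive claims and retains $r(z)\in[0,z]$ of a claim of size $z$. The reinsurer has loading $\eta>0$. The net cost and the retained variance per unit time are
\[
\rho(T)=\eta\Big(qa+\int(z-r(z))\,\nu(dz)\Big),\qquad \sigma_T^2=b^2(1-q)^2+\int r(z)^2\nu(dz).
\]
We consider three menus. The menu $\cN$ contains only the treaty $T_0$ that cedes nothing. The menu $\cP$ contains the proportional treaties $r(z)=(1-q)z$, and $\cA$ contains all treaties.

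A strategy $\pi$ consists of a predictable, locally integrable dividend rate $c_t\ge0$ and a predictable treaty $T_t$ from the menu. With $\tilde N$ the compensated measure, the reserve follows
\[
dX_t=(\mu-\rho(T_t)-c_t)\,dt+b(1-q_t)\,dB_t-\int r_t(z)\,\tilde N(dt,dz),\qquad X_0=x,
\]
until the ruin time $\tau=\inf\{t:X_t<0\}$. The value function is
\[
V(x)=\sup_\pi J^\pi(x),\qquad J^\pi(x)=\E_x\int_0^\tau e^{-\beta t}u(c_t)\,dt .
\]
The model of \cite{LP} has $\nu=0$, the menu $\cP$ and $u(c)=c^p/p$. We assume only the following.

\begin{assumption}\label{A1}
The function $u:[0,\infty)\to[0,\infty)$ is nondecreasing and concave. It is $C^4$ near $\mu$, and $u'(\mu)>0>u''(\mu)$.
\end{assumption}

Dividing $u$ by a constant, we take $u'(\mu)=1$, so that $V$ is measured in money. Write
\[
L=u(\mu),\qquad \gamma=-u''(\mu),\qquad P=-\frac{u'''(\mu)}{u''(\mu)},\qquad \ell=\Big(\frac{\gamma\sigma^4}{2\beta}\Big)^{1/3}.
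\]
Let $-\omega=-2.338\ldots$ be the first zero of the Airy function $\Ai$. We study the \emph{loss}
\[
\Lambda^\pi(x)=L/\beta+x-J^\pi(x),\qquad \Lambda(x)=L/\beta+x-V(x).
\]

Our first result, Theorem \ref{T1}, shows that for $\sigma<\infty$, $x\asymp\ell$ and $\beta\to0$,
\[
\Lambda(x)\sim\omega\ell\quad\Longleftrightarrow\quad \bar\nu(z)=o(z^{-\alpha_*}),\qquad
\alpha_*=\begin{cases}5&\text{for $\cN$ and $\cP$},\\ 3&\text{for $\cA$}.\end{cases}
\]
So finite variance does not justify the diffusion model, and the correct condition depends on the treaties on offer. The exponents have a simple explanation. A reserve of order $\ell$ costs $\beta\ell\asymp\ell^{-2}$ per unit time. Claims that exceed it cost $\bar\nu(\ell)L/\beta\asymp\ell^3\bar\nu(\ell)$ if they cause ruin, but only about $\ell\bar\nu(\ell)$ if they are ceded. The theorem also gives exact asymptotics at the threshold, and for regularly varying tails of index $-\alpha$ with $1<\alpha<\alpha_*$.

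When $\bar\nu(z)=o(z^{-\alpha_*})$, Theorem \ref{T2} identifies the limiting reserve process and dividend rule of every asymptotically optimal strategy. Under a Cram\'er condition and $\eta>\theta$, Theorem \ref{T3} gives, again for $x\asymp\ell$,
\begin{equation}\label{main}
V(x)=\frac L\beta+x-\omega\ell-\Big(\frac1R+\frac{P\sigma^2}{9}+\frac{2m_3}{9\sigma^2}\Big)\log\frac1\beta+O(1).
\end{equation}
Here $m_3=\int z^3\nu(dz)$, and $R$ is the largest adjustment coefficient that the menu allows.

Several ingredients come from elsewhere. The link between quadratic drift control and Schr\"odinger ground states is due to Holland \cite{Ho}, and our lower bound uses the variational functional of Donsker and Varadhan \cite{DV}. The exponent $1/3$ arises from a similar balance in the pricing of large queues, see Kim and Randhawa \cite{KR}. The limiting diffusion was introduced by Ferrari and Spohn \cite{FS}, and Ioffe, Shlosman and Velenik \cite{ISV} obtained it from tilted random walks with exponential moments. The role of the maximal adjustment coefficient in minimizing ruin probabilities is described in \cite{Sch}. To our knowledge the two thresholds, the expansion \eqref{main} and the limit theorem for nearly optimal reserves are new.

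Section \ref{S2} contains the verification lemma. General claims are treated in Section \ref{S3} and light-tailed claims in Section \ref{S4}. Section \ref{S5} gives examples, and Section \ref{S6} concludes.

\section{HJB equation}\label{S2}

Assumption \ref{A1} is in force throughout. The function $\Delta(c)=L+c-\mu-u(c)$ is convex and nonnegative, and
\begin{equation}\label{Delta}
\Delta(\mu-d)=\tfrac12\gamma d^2+\tfrac16P\gamma d^3+O(d^4),\qquad d\to0 .
\end{equation}
For $\delta>0$ put $\epsilon_\delta=\beta^{-1}\int_{z>\delta L/\beta}z\,\nu(dz)$. Note that $\epsilon_\delta\le\sigma^2/(\delta L)$.

\begin{lemma}\label{L1}
For every strategy and every $\delta\in(0,1)$,
\begin{equation}\label{loss}
\Lambda^\pi(x)\ge\E_x\int_0^\tau e^{-\beta t}\big(\Delta(c_t)+\rho(T_t)+\beta X_t\big)dt+(1-\delta)\frac L\beta\,\E_xe^{-\beta\tau}-\epsilon_\delta .
\end{equation}
\end{lemma}

\begin{proof}
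We have
\begin{equation}\label{growth}
X_t\le x+(\mu+m)t+\Big|\int_0^tb(1-q)\,dB\Big| .
\end{equation}
The deficit $|X_\tau|$ is at most the claim arriving at $\tau$, and is zero if there is none. By the compensation formula,
\[
\E_x\big[e^{-\beta\tau}|X_\tau|;\,|X_\tau|>z_0\big]\le\beta^{-1}\int_{z>z_0}z\,\nu(dz),\qquad z_0\ge0 .
\]
We may therefore integrate $e^{-\beta t}X_t$ by parts up to $t\wedge\tau$ and let $t\to\infty$. This gives
\[
\E_x\int_0^\tau e^{-\beta t}(c_t-\mu+\rho(T_t)+\beta X_t)\,dt=x-\E_xe^{-\beta\tau}X_\tau .
\]
Since $u(c)=L+c-\mu-\Delta(c)$, the loss equals the first term of \eqref{loss} plus $\E_xe^{-\beta\tau}(L/\beta+X_\tau)$. Now use the bound on the deficit with $z_0=\delta L/\beta$.
\end{proof}

The HJB equation for the loss is $\inf_{c,T}\cG^{c,T}h=0$, where
\begin{align*}
\cG^{c,T}h(x)&=\Delta(c)+\rho(T)+\beta x+(\mu-\rho(T)-c)h'(x)+\cL_Th(x)-\beta h(x),\\
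\cL_Th(x)&=\tfrac12b^2(1-q)^2h''(x)+\int\big(h(x-r(z))-h(x)+r(z)h'(x)\big)\nu(dz).
\end{align*}
We need only sub- and supersolutions. Given $x_0\ge0$, call $h:\mathbb R\to\mathbb R$ a \emph{test function} if it is continuous and bounded below, is $C^1$ and piecewise $C^2$ on $[x_0,\infty)$, and satisfies $\int\sup_{0\le t\le z}|h(x_0-t)|\,\nu(dz)<\infty$. Where $h''$ jumps, inequalities are required for both one-sided values.

A feedback $(c(x),T(x))$ is \emph{regular} if $c$, $q$ and $\int r\,d\nu$ are bounded Lipschitz functions of $x$. The controlled equation then has a unique solution, constructed from one claim to the next.

\begin{lemma}[Verification]\label{L2}
Let $h$ be a test function.
\begin{enumerate}
\item[(i)] Suppose that $x_0=0$, that $h$ grows at most linearly, and that $h\le L/(2\beta)$ on $(-\infty,0]$. If $\cG^{c,T}h\ge0$ on $[0,\infty)$ for all $c$ and $T$, then $\Lambda\ge h-\epsilon_{1/2}$ on $[0,\infty)$.
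\item[(ii)] Suppose that $h\ge L/\beta+x_0$ on $(-\infty,x_0]$. If $\cG^{c(x),T(x)}h(x)\le0$ on $[x_0,\infty)$ for a regular feedback, then $\Lambda^\pi\le h$ on $[x_0,\infty)$ for any $\pi$ that follows this feedback until $X$ falls below $x_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By It\^o's formula, $e^{-\beta t}h(X_t)+\int_0^te^{-\beta t'}(\Delta+\rho+\beta X)\,dt'$, stopped at $\tau$, is a local submartingale. By \eqref{growth} we can remove the localization and let $t\to\infty$. The claim follows from $h(X_\tau)\le L/(2\beta)$ and Lemma \ref{L1}.

(ii) Put $\hat h(x)=L/\beta+x-h(x)$. Direct substitution gives
\[
u(c)+(\mu-\rho-c)\hat h'+\cL_T\hat h-\beta\hat h=-\cG^{c,T}h .
\]
Hence $e^{-\beta t}\hat h(X_t)+\int_0^te^{-\beta t'}u(c)\,dt'$, stopped when $X$ falls below $x_0$, is a local submartingale. At that time $\hat h(X)\le0$, and $\hat h(x)\le C+x^+$ everywhere. Fatou's lemma, \eqref{growth} and $u\ge0$ give $\hat h(x)\le J^\pi(x)$.
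\end{proof}

From now on $\beta\to0$, and $C$ denotes positive constants independent of $\beta$.

\section{General claims}\label{S3}

At reserve $x$, the cost per unit time of the claims that exceed $x$ turns out to be
\[
W_\beta(x)=\frac L\beta\,\bar\nu(x)\quad\text{for $\cN$ and $\cP$},\qquad W_\beta(x)=\eta\int_x^\infty\bar\nu(z)\,dz\quad\text{for $\cA$}.
\]
For a scale $s=s(\beta)$ put $w_\beta(y)=W_\beta(sy)/(\beta s)$. We distinguish two regimes.

\smallskip
\noindent\textbf{(a)} $z^{\alpha_*}\bar\nu(z)\to k\in[0,\infty)$. Take $s=\ell$, $\hbar=1$ and
\[
w(y)=\frac{4Lk}{\gamma^2\sigma^8}\,y^{-5}\quad\text{for $\cN,\cP$},\qquad w(y)=\frac{\eta k}{\gamma\sigma^4}\,y^{-2}\quad\text{for $\cA$}.
\]
\textbf{(b)} $\bar\nu$ is regularly varying with index $-\alpha$, where $1<\alpha<\alpha_*$. Take $\hbar=0$, and choose $s$ and $w$ by
\[
\alpha L\bar\nu(s)\sim\beta^2s,\quad w(y)=\frac{y^{-\alpha}}\alpha\quad\text{for $\cN,\cP$};\qquad
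\eta\bar\nu(s)\sim\beta,\quad w(y)=\frac{y^{1-\alpha}}{\alpha-1}\quad\text{for $\cA$}.
\]
Thus $s=\beta^{-2/(\alpha+1)+o(1)}$ and $s=\beta^{-1/\alpha+o(1)}$, respectively.

\smallskip
Define
\[
E=\inf\Big\{\int_0^\infty\big(\hbar\,\psi'^2+(y+w)\psi^2\big)dy:\ \psi\in H^1_0(0,\infty),\ \int\psi^2=1\Big\}.
\]
In regime (b), $E$ is the minimum of $y+w(y)$, which is attained only at $y=1$. In regime (a) with $k=0$ we have $E=\omega$, and the unique nonnegative minimizer is $\psi_0(y)=\Ai(y-\omega)/\Ai'(-\omega)$.

Put $\lambda=(2\beta s/\gamma)^{1/2}$ and $v(x)=b^2+\int(z^2\wedge zx)\,\nu(dz)$. In both regimes
\begin{equation}\label{facts}
\begin{gathered}
\lambda\to0,\qquad s\ge C^{-1}\beta^{-1/3},\qquad \frac{v(s)}{\lambda s}\to\hbar,\qquad \epsilon_\delta=o(s),\\
w_\beta\to w\ \text{locally uniformly on }(0,\infty),\qquad w_\beta(y)\le Cy^{-6}\ \text{ for }C/s\le y\le1 .
\end{gathered}
\end{equation}
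In (a) this is immediate, because $\lambda\ell=\sigma^2$. In (b) the second line follows from the theorems of Karamata and Potter \cite[Section 1.5]{BGT}. Also $\epsilon_\delta=\beta^{\alpha-2+o(1)}$, and $\alpha-2>-1/\alpha$. If $\alpha\ge2$, then $v(s)=s^{o(1)}$ while $\lambda s$ grows like a power of $s$. If $\alpha<2$, then $v(s)=O(s^2\bar\nu(s))=O(\beta s^2)=o(\lambda s)$.

\begin{prop}\label{P1}
In regimes (a) and (b), $\limsup\Lambda(x)/s\le E$, uniformly for $x/s$ in compact subsets of $(0,\infty)$.
\end{prop}

\begin{proof}
Fix $\eps>0$. Take $\delta\in(0,1/2)$ so small that $U(y)=y+w((1-\delta)y)$ satisfies $U\le(1+\eps/(2E))(y+w)$.

\emph{Step 1: the limiting profile.} We find a continuous, piecewise $C^1$ function $g$ on $(0,\infty)$ with
\begin{equation}\label{ric}
-\hbar g'-g^2+U\le E+\eps .
\end{equation}
It will satisfy $g\asymp y^{-6}$ near $0$, $-g\asymp y$ near $\infty$, and $|g'|\le C(1+y^{-7})$.

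If $\hbar=0$, take $g=A(y^{-6}-y)$ with $A$ large. This works because $U<E+\eps$ near $y=1$.

If $\hbar=1$, choose a compact interval in $(0,\infty)$, with $1$ in its interior, on which the first Dirichlet eigenvalue of $-d^2/dy^2+U$ is less than $E+\eps$. If $\psi$ is the positive eigenfunction, then $g=\psi'/\psi$ satisfies \eqref{ric}. It tends to $+\infty$ at the left end and to $-\infty$ at the right end. Keep $g$ on a slightly smaller interval, and extend it continuously by $Ay^{-6}$ on the left and by $-A'y$ on the right. The constants $A$ and $A'$ can be made arbitrarily large in this way. Then \eqref{ric} holds on the added pieces too.

\emph{Step 2: the test function and the strategy.} Let $H\ge0$ satisfy $H'=-g$. Write $y=x/s$ and $h_0(x)=\gamma\lambda sH(y)$. Let $x_0$ be the smallest solution of $h_0(x_0)=L/\beta+s$. Then $(x_0/s)^5\asymp\beta\lambda s\to0$, and $x_0\ge C^{-1}s\beta^{1/5}\to\infty$. Set
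\[
h(x)=h_0(x\vee x_0)+(E+2\eps)s .
\]
Choose $d_0\in(0,\mu)$ with $\Delta(\mu-d)\le\frac34\gamma d^2$ for $|d|\le d_0$. Pay $c(x)=\mu-d(x)$, where $d(x)$ is $\lambda g(y)$ truncated to $[-d_0,d_0]$. For $\cN$ and $\cP$ use $T_0$. For $\cA$ use $q=0$ and $r(z)=z\wedge(1-\delta)x$. This feedback is regular.

\emph{Step 3: the HJB inequality.} The dividend terms of $\cG h/(\beta s)$ are
\[
Q=\frac{\Delta(\mu-d)-\gamma\lambda gd}{\beta s}\le-\frac12|g|\min\Big(|g|,\frac{d_0}\lambda\Big),
\]
and $Q\to-g^2$ locally uniformly.

For $x\ge x_0$, we bound the Brownian term and the retained jumps of size at most $(1-\delta)x$ by Taylor's formula for $h_0$. The truncation at $x_0$ only lowers them. Under $T_0$, a larger claim raises $h$ by at most $L/\beta+s$. Under the excess-of-loss treaty, $\rho=W_\beta((1-\delta)x)$. The remaining term is the compensator of the large claims in the first case and $-\rho h'$ in the second. Both are at most $C|h'(x)|\int_{z>(1-\delta)x}z\,\nu(dz)$. Altogether,
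\[
\frac{\cG h(x)}{\beta s}\le Q+y+(1+o(1))\,w_\beta((1-\delta)y)-E-2\eps+Q_1,\qquad Q_1\le C(1+y^{-7})\frac{v(x)}{\lambda s}.
\]
Moreover, if $y\to\bar y\in(0,\infty)$, then $\limsup Q_1\le\hbar\max\{-g'(\bar y+),-g'(\bar y-)\}$. For $\hbar=0$ this follows from \eqref{facts}. For $\hbar=1$ it follows from dominated convergence and $x\int_{z>x/2}z\,\nu(dz)\to0$.

Consider small $y$. Here $v(x)\le v(s)\le C\lambda s$, and $v(x)/x\to0$ uniformly in $x\ge x_0$. The positive terms are therefore at most
\[
Cy^{-6}\big(1+\min(1/y,\,o(1)/\lambda)\big),
\]
while $Q\le-C^{-1}y^{-6}\min(y^{-6},1/\lambda)$. For large $y$ we have $v(x)\le yv(s)$. The positive terms are then at most $Cy$, while $Q\le-C^{-1}y\min(y,1/\lambda)$.

So for small $\beta$ we have $\cG h\le0$ whenever $y$ lies outside a fixed compact subset of $(0,\infty)$. On that set the same follows from \eqref{ric}. Lemma \ref{L2}(ii) applies, and $h_0(x)=O(\lambda s)=o(s)$ at the initial reserve.
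\end{proof}

For the opposite bound, let $S$ be an independent exponential time with rate $\beta$. Write
\[
\av F=\E_x[F(X_S,c_S,T_S);\,S<\tau],\qquad Z=X_{S\wedge\tau}/s,\qquad D=\ell(\mu-c_S)/\sigma^2,
\]
where $D$ is used only if $\sigma<\infty$. For a probability measure $\varpi$ on $\mathbb R$ define
\[
I(\varpi)=\sup_{g\in C_c^\infty(\mathbb R)}\int(-g'-g^2)\,d\varpi .
\]
This is one quarter of the Fisher information. It is finite if and only if $\varpi=\psi^2dy$ with $0\le\psi\in H^1(\mathbb R)$, and then $I(\varpi)=\int\psi'^2$; see \cite[Theorem 4.2]{Hu}. If in addition $\varpi$ is carried by $[0,\infty)$, then $\psi\in H_0^1(0,\infty)$.

\begin{prop}\label{P2}
Suppose either that $\sigma<\infty$, $s=\ell$ and $\hbar=1$, or that regime (b) holds. Let $\beta\to0$ along a sequence. Let $\underline w:[0,\infty)\to[0,\infty]$ be nonincreasing and right-continuous, with $\liminf w_\beta\ge\underline w$ on $(0,\infty)$. Take strategies and initial reserves with $\Lambda^\pi(x)=O(s)$.

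Then $\PP(\tau\le S)\to0$ and $Z$ is tight. Along any subsequence on which the law of $Z$ converges to some $\varpi$,
\begin{equation}\label{low}
\liminf\frac{\Lambda^\pi(x)}s\ge\hbar I(\varpi)+\int(y+\underline w)\,d\varpi ,
\end{equation}
where the first term is omitted if $\hbar=0$. If $\hbar=1$, then for $g\in C_c^\infty(\mathbb R)$ and $\eps\in(0,1/2]$ we also have
\begin{equation}\label{kin}
\frac{\av\Delta}{\beta\ell}\ge\int(-g'-g^2)\,d\varpi+\eps\av{|D-g(Z)|}-\eps^2-o(1).
\end{equation}
\end{prop}

\begin{proof}
Lemma \ref{L1} reads
\begin{equation}\label{loss2}
\beta\Lambda^\pi(x)\ge\av{\Delta+\rho+\beta X}+(1-\delta)L\,\PP(\tau\le S)-o(\beta s).
\end{equation}
Hence $\av\Delta$, $\av\rho$ and $\PP(\tau\le S)$ are $O(\beta s)$, and $\av Z=O(1)$. This gives tightness, and $\varpi$ is carried by $[0,\infty)$.

By the compensation formula, $\PP(\tau\le S)\ge\beta^{-1}\av{\nu\{z:r(z)>X\}}$. So the reinsurance and ruin terms of \eqref{loss2} add up to at least $(1-\delta)\av\Pi$, where
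\[
\Pi=\rho(T)+\frac L\beta\,\nu\{z:r(z)>X\}.
\]
For $\cN$ and $\cP$ we have $\Pi\ge W_\beta(X/(1-q))$ when $q<1$, and $q=\rho/(\eta m)\to0$ in probability. For $\cA$, each claim size $z\le L/(\eta\beta)$ contributes at least $\eta(z-X)^+$ to $\Pi$, whether or not $r(z)>X$. Hence $\Pi\ge W_\beta(X)-o(\beta s)$. In both cases the monotonicity of $w_\beta$, Skorokhod's representation and Fatou's lemma give
\[
\liminf\frac{\av\Pi}{\beta s}\ge\int\underline w\,d\varpi,\qquad \liminf\av Z\ge\int y\,d\varpi .
\]
Since $\delta$ is arbitrary, this proves \eqref{low} for $\hbar=0$. For $\hbar=1$ it remains to prove \eqref{kin}.

As a function of $D$, the quantity $\Delta/(\beta\ell)$ is convex and converges to $D^2$ locally uniformly. In particular $\av{|D|}$ is bounded. Let $h(x)=\int_0^{x/\ell}g$. This function is bounded, so It\^o's formula gives
\[
\av{(\mu-\rho-c)h'+\cL_Th}=O(\beta).
\]
As $\sigma<\infty$, we have $\ell^2\cL_Th(x)=\frac12\sigma_T^2g'(x/\ell)+o(1)$, uniformly in $x$ and $T$. For every $M$ we have $\sigma^2-\sigma_T^2\le C_M\rho(T)+\int_{z>M}z^2\nu(dz)$. Therefore
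\begin{equation}\label{small}
\av{\sigma^2-\sigma_T^2}\to0,\qquad \ell\av\rho\to0 .
\end{equation}
It follows that $\av{2Dg(Z)+g'(Z)}\to0$. Thus
\[
\frac{\av\Delta}{\beta\ell}=\av{-g'(Z)-g(Z)^2}+\Big\langle\frac\Delta{\beta\ell}-2Dg(Z)+g(Z)^2\Big\rangle+o(1).
\]
The last integrand is convex in $D$, and it converges to $(D-g(Z))^2$ uniformly on $|D-g(Z)|\le1$. For small $\beta$ it is therefore at least $\eps|D-g(Z)|-\eps^2$ for all $D$. This proves \eqref{kin}.
\end{proof}

Call a family of strategies \emph{asymptotically optimal} if $V(x)-J^\pi(x)=o(s)$. The two propositions yield our first main result.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold. Let $\beta\to0$, with $x/s$ in a fixed compact subset of $(0,\infty)$.
\begin{enumerate}
\item[(i)] Let $\sigma<\infty$ and $s=\ell$. Then $\Lambda(x)\sim\omega\ell$ if and only if $\bar\nu(z)=o(z^{-\alpha_*})$.
\item[(ii)] If $\bar\nu(z)\sim kz^{-\alpha_*}$ with $k>0$, then $\Lambda(x)\sim E\ell$. Here $E$ is the Dirichlet ground state energy of $-d^2/dy^2+y+w(y)$ on $(0,\infty)$, with $w$ as in (a).
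\item[(iii)] In regime (b),
\[
\Lambda(x)\sim\frac{\alpha+1}\alpha\,s\quad\text{for $\cN$ and $\cP$},\qquad \Lambda(x)\sim\frac\alpha{\alpha-1}\,s\quad\text{for $\cA$}.
\]
Moreover, $X_{S\wedge\tau}/s\to1$ in probability for every asymptotically optimal family.
\end{enumerate}
\end{theorem}

\begin{proof}
In regimes (a) and (b), apply Proposition \ref{P2} to an asymptotically optimal family, with $\underline w=w$ and $\underline w(0)=w(0+)$. The right side of \eqref{low} is at least $E$. With Proposition \ref{P1} this gives $\Lambda(x)\sim Es$. In regime (b), equality forces $\varpi=\delta_1$.

It remains to prove necessity in (i). Suppose that $\bar\nu(z_n)\ge C^{-1}z_n^{-\alpha_*}$ with $z_n\to\infty$, and choose $\beta_n$ so that $\ell=z_n$. For each menu, $w_{\beta_n}$ is then bounded below by a constant $k'>0$ on $(0,1/2)$. Take $\underline w=k'\mathbf 1_{[0,1/2)}$. If $\Lambda(x)\sim\omega\ell$, then \eqref{low} gives a nonnegative normalized $\psi\in H_0^1(0,\infty)$ with
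\[
\int(\psi'^2+y\psi^2)+k'\int_0^{1/2}\psi^2\le\omega .
\]
This forces both $\psi=\psi_0$ and $\int_0^{1/2}\psi^2=0$, which is impossible.
\end{proof}

We next describe the strategies. Put
\[
\varphi(y)=\frac{\Ai'(y-\omega)}{\Ai(y-\omega)},\qquad\text{so that}\qquad \varphi'=y-\omega-\varphi^2,\quad y>0 .
\]
The function $\varphi$ is decreasing, because $\psi_0^2\varphi'=-\int_y^\infty\psi_0^2$. The Ferrari--Spohn diffusion \cite{FS,ISV} is the solution of $dZ_t=\varphi(Z_t)dt+d\tilde B_t$, where $\tilde B$ is a Brownian motion. It stays in $(0,\infty)$ and has stationary density $\psi_0^2$.

\begin{theorem}\label{T2}
Let Assumption \ref{A1} hold, let $\bar\nu(z)=o(z^{-\alpha_*})$, and let $x/\ell$ stay in a compact subset of $(0,\infty)$. For every asymptotically optimal family, the process
\[
Z^\beta_t=\ell^{-1}X_{(S+\ell^2t/\sigma^2)\wedge\tau},\qquad t\ge0,
\]
converges in law in the Skorokhod space to the stationary Ferrari--Spohn diffusion. Furthermore,
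\[
c_S=\mu-\frac{\sigma^2}\ell\Big(\varphi\Big(\frac{X_S}\ell\Big)+o_{\PP}(1)\Big),\qquad \av X\sim\frac23\omega\ell,\qquad \av\rho+\PP(\tau\le S)=o(\beta\ell).
\]
\end{theorem}

\begin{proof}
By \eqref{low} and Theorem \ref{T1}, the law of $Z=Z_0^\beta$ converges to $\psi_0^2dy$. Minimality of $\psi_0$ under dilations gives $\int\psi_0'^2=\omega/3$ and $\int y\psi_0^2=2\omega/3$. These two numbers bound the lower limits of $\av\Delta/(\beta\ell)$ and $\av Z$ from below. By \eqref{loss2} they are the limits, and the other two terms there are $o(\beta\ell)$.

Choose $g_n\in C_c^\infty(\mathbb R)$ with $g_n\to\varphi$ in $L^2(\psi_0^2dy)$. Integration by parts gives
\[
\int(-g_n'-g_n^2)\psi_0^2=\frac\omega3-\int(g_n-\varphi)^2\psi_0^2 .
\]
So \eqref{kin} shows that $\delta_n=\limsup_{\beta\to0}\av{|D-g_n(Z)|}$ tends to $0$. Together with the convergence in law of $Z$, this gives $D-\varphi(Z)\to0$ in probability.

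Fix $t_0$. Since $\beta\ell^2\to0$, the density of $S+\ell^2t/\sigma^2$ is at most $1+o(1)$ times that of $S$, uniformly in $t\le t_0$. Hence the bounds above and \eqref{small} hold at these times too. Also, the probability of ruin before $S+\ell^2t_0/\sigma^2$ tends to $0$.

Let $\tilde B^\beta_t$ be $\ell^{-1}$ times the increment of the process $(mt'-Y_{t'})$ over $[S,S+\ell^2t/\sigma^2]$. It is independent of $Z_0^\beta$ and converges to Brownian motion. Write
\[
Z_t^\beta=Z_0^\beta+\int_0^tg_n(Z^\beta_{t'})\,dt'+\tilde B_t^\beta+e_n^\beta(t).
\]
Before ruin, $e_n^\beta$ consists of the integral of $D-g_n(Z)$, the reinsurance cost and the ceded martingale. The last has variance rate at most $(\sigma^2-\sigma_T^2)/\sigma^2$. By \eqref{small} and Doob's inequality,
\[
\limsup_{\beta\to0}\E\Big[1\wedge\sup_{t\le t_0}|e_n^\beta(t)|\Big]\le t_0\delta_n .
\]
Each $g_n$ is bounded and $\delta_n\to0$, so $(Z^\beta,\tilde B^\beta)$ is tight and its limit points $(Z,\tilde B)$ are continuous. In a limit, every $Z_t$ has density $\psi_0^2$, and $\tilde B$ is independent of $Z_0$. Letting $n\to\infty$ gives $Z_t=Z_0+\int_0^t\varphi(Z)\,dt'+\tilde B_t$. As $\varphi$ is decreasing, the squared difference of two solutions with the same $Z_0$ and $\tilde B$ is nonincreasing, hence zero. This identifies the limit.
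\end{proof}

\section{Light-tailed claims}\label{S4}

For light tails, reinsurance does not affect the leading term of the loss. To find its value we compute the next term. The Lundberg function of a treaty is
\[
\kappa_T(t)=\tfrac12b^2(1-q)^2t^2+\int\big(e^{tr(z)}-1-tr(z)\big)\nu(dz)-(\mu-\rho(T))t .
\]

\begin{assumption}\label{A2}
We have $\eta>\theta$. There are $0<R<R'$ with $\inf_T\kappa_T(R)=0$ and $\int e^{R'z}\nu(dz)<\infty$, where the infimum is over the menu.
\end{assumption}

For $t\le R'$ the infimum of $\kappa_T(t)$ is attained. For $\cP$ this follows by continuity in $q$. For $\cA$, pointwise minimization gives $r(z)=z\wedge t^{-1}\log(1+\eta)$.

If $\sigma_T=0$, then $\rho(T)=\eta m>\mu$ and $\kappa_T(t)>0$ for $t>0$. Otherwise $\kappa_T(t)/t$ is strictly increasing. Hence there is a treaty $T^*$ such that
\begin{equation}\label{lund}
\kappa_{T^*}(R)=0,\qquad \rho(T^*)<\mu,\qquad\text{and moreover}\qquad \kappa':=\inf_T\kappa_T(R')>0 .
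\end{equation}

We first construct approximate solutions away from ruin, one for each sign $\varsigma=\pm1$. The variable $\xi$ will be a translate of $x$. Let $K$ and $\xi_1\ge K$ be large constants, and put
\[
\chi=\frac{2m_3}{3\sigma^2}+\frac{P\sigma^2}3 .
\]
For $\xi_1/2\le\xi\le\ell^2$ define
\[
\zeta=\xi-\chi\log\xi-2\varsigma\xi^{-1/2},\qquad y=\frac\zeta\ell,\qquad
\Phi(\xi)=\frac{\varphi(y)}\ell+\varsigma K\frac{y-1}{\ell^2},\qquad f(\xi)=-\gamma\sigma^2\int_\ell^\xi\Phi .
\]
Extend $f$ beyond $\ell^2$ as a $C^1$ function, with $f''=0$ if $\varsigma=1$ and $f''=\ell^{-2}$ if $\varsigma=-1$. For $\xi\ge\xi_1$ set $d(\xi)=\sigma^2\Phi(\xi\wedge\ell^2)$ and
\begin{align*}
\cL^\circ f(\xi)&=\tfrac12b^2f''(\xi)+\int_{z\le\xi/2}\big(f(\xi-z)-f(\xi)+zf'(\xi)\big)\nu(dz),\\
\Gamma(\xi,c)&=\Delta(c)+(\mu-c)f'(\xi)+\cL^\circ f(\xi)+\beta\big(\xi-f(\xi)-\omega\ell-\chi\log\ell\big).
\end{align*}

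\begin{lemma}\label{L3}
Let Assumption \ref{A2} hold and put $\delta_0=\gamma\sigma^4/4$. There are $K$ and $C_0$ such that, for every sufficiently large $\xi_1$, all sufficiently small $\beta$ and all $\xi\ge\xi_1$,
\[
\inf_{c\ge0}\Gamma(\xi,c)\ge\delta_0\xi^{-7/2}-C_0\beta\quad(\varsigma=1),\qquad
\Gamma(\xi,\mu-d(\xi))\le-\delta_0\xi^{-7/2}+C_0\beta\quad(\varsigma=-1).
\]
\end{lemma}

\begin{proof}
The constants implicit in $O(\cdot)$ below do not depend on $K$ or $\xi_1$, provided that $\xi_1\ge K$ is large and $\beta$ is small in terms of both.

The function $\varphi(y)-1/y$ is $O(y\wedge\sqrt y)$, and its first three derivatives are bounded on $(0,\infty)$. Near $0$ this follows from $\psi_0''(0)=0$. Near $\infty$ it follows from the asymptotic series of $\Ai$, which may be differentiated \cite[Section 9.7]{DLMF}.

First let $\xi\le\ell^2$, so that $y\le2\ell$. Put
\[
j(y)=y^{-1}+y^{3/2},\qquad \Theta=\xi^{-4}\log\xi+j(y)\ell^{-3}.
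\]
We have $\Phi=1/\zeta+O((y\wedge\sqrt y)/\ell)$ and $\zeta'=1-\chi/\xi+\varsigma\xi^{-3/2}$. Taking powers and differentiating the definition of $\Phi$, we get $\Phi'=O(\xi^{-2}+\ell^{-2})$ and
\begin{equation}\label{der}
\Phi''=2\xi^{-3}+O(\Theta),\quad \Phi'''=O(\xi^{-4}+\ell^{-3}),\quad \Phi^3=\xi^{-3}+O(\Theta),\quad \Phi^4=O(\Theta).
\end{equation}
The equation for $\varphi$ gives the identity
\[
-\Phi'-\Phi^2=\frac{\omega-y}{\ell^2}+(1-\zeta')\frac{\varphi'(y)}{\ell^2}+\frac{\varsigma K}{\ell^3}\big(2(1-y)\varphi(y)-\zeta'\big)-\frac{K^2(y-1)^2}{\ell^4}.
\]
Since $\varphi'(y)/\ell^2=-\zeta^{-2}+O(\ell^{-2})$, the second term equals $-\chi\xi^{-3}+\varsigma\xi^{-7/2}+O(\Theta)$. The last term is $O(\Theta)$.

Recall that $\beta\ell^3=\gamma\sigma^4/2$. By \eqref{Delta} and convexity, the infimum over $c$ of $\Delta(c)+(\mu-c)f'$ and its value at $c=\mu-d(\xi)$ are both equal to
\[
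\beta\ell^3\Big(-\Phi^2+\frac{P\sigma^2}3\Phi^3\Big)+O(\Phi^4).
\]
Taylor's formula on $[\xi/2,\xi]$ and the exponential moment of $\nu$ give
\[
\cL^\circ f=\beta\ell^3\Big(-\Phi'+\frac{m_3}{3\sigma^2}\Phi''\Big)+O(\Theta).
\]
Add these expressions and use \eqref{der}. The terms in $\xi^{-3}$ cancel, by the choice of $\chi$. Moreover, $f$ and $\xi-\zeta-\chi\log\ell$ are $O(j(y))$. The behaviour of $\varphi$ at $0$ and $\infty$ gives $2(1-y)\varphi(y)-\zeta'\ge j(y)-C$. Writing $\Gamma$ for the left side of the relevant claim, we obtain
\[
\varsigma\Gamma\ge2\delta_0\xi^{-7/2}+\beta K(j(y)-C)-C'\big(\xi^{-4}\log\xi+\beta j(y)\big).
\]
Take $K=C'+1$, $C_0=KC$ and $\xi_1$ large. Then
\begin{equation}\label{slack}
\varsigma\Gamma\ge\delta_0\xi^{-7/2}+\beta j(y)-C_0\beta,\qquad \xi_1\le\xi\le\ell^2 .
\end{equation}

Now let $\xi\ge\ell^2$. There $\cL^\circ f=O(\ell^{-2})$, whereas the spare term $\beta j(y)$ in \eqref{slack} is of order $\ell^{-3/2}$ at $\xi=\ell^2$. It is thus enough to show that $\varsigma(\Gamma-\cL^\circ f)$ is nondecreasing in $\xi$. For $\varsigma=1$ this holds because $f'$ is constant and less than $1$. For $\varsigma=-1$, the derivative of $\Gamma-\cL^\circ f$ is at most $d(\ell^2)\ell^{-2}+\beta$. This is negative, since $d(\ell^2)\sim-\sigma^2\ell^{-1/2}$.
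\end{proof}

We record some consequences of the same estimates, valid for small $\beta$.
\begin{itemize}
\item On $[\xi_1/2,\infty)$ we have $f\ge-C$ and $|f''|\le C\xi_1^{-2}$. If $\varsigma=1$, then also $|f'|\le C/\xi_1$. Here $C$ does not depend on $\xi_1$.
\item On $[\xi_1/2,\xi_1]$, $f'\to-\gamma\sigma^2/\zeta$ and $f''\to\gamma\sigma^2\zeta'/\zeta^2$ uniformly. In particular $p_1:=-f'(\xi_1)$ has a positive limit.
\item We have $f(\xi_1)=O(\log\ell)$, and $f(\xi)=O(1)$ for $\xi\asymp\ell$.
\end{itemize}
In the next two proofs $\xi_1$ is fixed and large, and we continue $f$ to the left of $\xi_1$. Write
\[
\Lambda_*=\omega\ell+\chi\log\ell+R^{-1}\log(1/\beta).
\]

\begin{prop}\label{P3}
Under Assumption \ref{A2}, $\Lambda(x)\ge\Lambda_*-O(1)$ for $x\asymp\ell$.
\end{prop}

\begin{proof}
Take $\varsigma=1$ and $G(x)=e^{-Rx}+e^{-R'x}$. Choose $z_0>0$ with $2\int_{z>z_0}e^{R'z}\nu(dz)\le\kappa'$. Since $\Delta$ is convex and vanishes only at $\mu$, there is $\delta_1>0$ such that $\Delta(c)+cp_1\ge\delta_1$ for all $c\ge0$ and small $\beta$. Fix $\eps>0$ with $\eps G(-z_0)\le\min(\delta_1/2,L/4)$.

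Define $x_1$ by $-(\eps/\beta)G'(x_1)=p_1$. Then $x_1=R^{-1}\log(1/\beta)+O(1)$. Put
\[
\xi=x-x_1+\xi_1,\qquad \Lambda_0=\omega\ell+\chi\log\ell+x_1-\xi_1-C_0,
\]
\[
h(x)=\Lambda_0+\begin{cases}f(\xi),&x\ge x_1,\\ f(\xi_1)+(\eps/\beta)\big(G(x\vee(-z_0))-G(x_1)\big),&x<x_1.\end{cases}
\]
This is a test function of linear growth. On $(-\infty,x_1]$ it satisfies $\beta h\le\eps G(-z_0)+o(1)$. In particular $h\le L/(2\beta)$ on $(-\infty,0]$.

Let $0\le x\le x_1$. For every treaty in the menu,
\[
(\mu-\rho)G'+\cL_TG=\kappa_T(R)e^{-Rx}+\kappa_T(R')e^{-R'x}\ge\kappa'e^{-R'x}.
\]
Truncating $G$ at $-z_0$ lowers the left side by at most $2e^{-R'x}\int_{z>z_0}e^{R'z}\nu(dz)$, so it stays nonnegative. As $-h'\ge p_1$, we get $\cG^{c,T}h\ge\Delta(c)+cp_1-\beta h\ge0$.

Let $x\ge x_1$. Then
\begin{equation}\label{br}
\cG^{c,T}h=\Gamma(\xi,c)+C_0\beta+\big[\rho(T)(1-f')+\cL_Th-\cL^\circ f\big].
\end{equation}
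On $\xi_1/2\le\xi\le\xi_1$ we have $|f''/f'|\le R$, and so $-h'\ge p_1e^{R(\xi_1-\xi)}\ge-f'$. Hence $h\ge\Lambda_0+f$ wherever $f$ is defined.

We show that ceding does not lower the bracket, apart from large claims. The function $t\mapsto f(\xi-t)+tf'(\xi)$ has slope at most $2C/\xi_1\le\eta/2$ on $[0,\xi/2]$, and $1-f'\ge1/2$. So each claim size $z\le\xi/2$ makes a nonnegative contribution. So does the Brownian part, because $\eta qa/2\ge b^2q|f''|$. Finally, $h'\le1$ everywhere and $|f'|\le1$, so a claim $z>\xi/2$ contributes at least $-2z$.

The bracket in \eqref{br} is therefore at least $-2\int_{z>\xi/2}z\,\nu(dz)\ge-\delta_0\xi^{-7/2}$. Lemma \ref{L3} gives $\cG^{c,T}h\ge0$. Lemma \ref{L2}(i) completes the proof.
\end{proof}

\begin{prop}\label{P4}
Under Assumption \ref{A2}, there is a regular feedback strategy with $\Lambda^\pi(x)\le\Lambda_*+O(1)$ for $x\asymp\ell$.
\end{prop}

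\begin{proof}
Take $\varsigma=-1$ and $d_1=d(\xi_1)=p_1/\gamma$. As $\xi_1$ is large, $\Delta(\mu-d_1)-d_1p_1\le-p_1^2/(4\gamma)$. Fix $\eps\in(0,1)$ such that, for small $\beta$, we have $\sigma^2\eps\le p_1^2/(4\gamma)$ and $\eps\le f''$ on $[\xi_1/2,\xi_1]$.

Let $f_1=f$ on $[\xi_1,\infty)$, and continue it to the left by $f_1'(\xi)=-p_1-\eps(\xi_1-\xi)$. Then $|f_1''|\le1$, and $f_1\le f$ wherever $f$ is defined. Let $d_*=\min(d_1,\mu-\rho(T^*))$, which is bounded away from $0$ by \eqref{lund}. Choose $\xi_2<\xi_1$, independent of $\beta$ and possibly negative, such that
\[
d_*|f_1'(\xi_2)|\ge\Delta(0)+\rho(T^*)+\sigma^2+1 .
\]
For a small constant $A>0$, to be fixed below, put $x_1=R^{-1}\log(L/(A\beta))$ and $\xi=x-x_1$. Use the feedback
\[
(c,T)=\begin{cases}(\mu-d(\xi\vee\xi_1),\,T_0),&\xi\ge\xi_2,\\ (0,\,T^*),&\xi\le\xi_2-1,\end{cases}
\]
interpolated linearly in between. It is regular, and it stays in the menu because the menus are convex. Set
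\[
\Lambda_0=\omega\ell+\chi\log\ell+x_1+C_0,\qquad h_1(x)=\Lambda_0+f_1(\xi),\qquad h=h_1+Ae^{-R\xi}.
\]
For small $\beta$ we have $h_1\ge0$. Hence $h\ge L/\beta$ on $(-\infty,0]$.

We estimate $\cG h_1$ under this feedback. For $\xi\ge\xi_1$, Lemma \ref{L3} gives
\[
\cG h_1\le\Gamma(\xi,\mu-d(\xi))-C_0\beta+\int_{z>\xi/2}z^2\nu(dz)\le-\tfrac12\delta_0\xi^{-7/2}.
\]
For $\xi\le\xi_1$ we have $\beta x-\beta h_1\le0$ and $\cL_Th_1\le\sigma^2\eps/2$. On $[\xi_2,\xi_1]$ this yields $\cG h_1\le-p_1^2/(8\gamma)$. For $\xi\le\xi_2$, the drift $\mu-\rho-c$ is at least $d_*$, and $\Delta(c)+\rho\le\Delta(0)+\rho(T^*)$. So $\cG h_1\le-1$ there.

It remains to add the exponential term:
\[
\cG h-\cG h_1=(\kappa_T(R)+cR-\beta)Ae^{-R\xi}.
\]
For $\xi\le\xi_2-1$ this is negative by \eqref{lund}. Elsewhere it is at most $CAe^{-R\xi}$. The bounds on $\cG h_1$ absorb it if $A$ is small, independently of $\beta$. Thus $\cG h\le0$, and Lemma \ref{L2}(ii) applies with $x_0=0$.
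\end{proof}

Since $\log\ell=\frac13\log(1/\beta)+O(1)$, Propositions \ref{P3} and \ref{P4} give our last main result.

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold. As $\beta\to0$, uniformly for $x/\ell$ in compact subsets of $(0,\infty)$,
\[
V(x)=\frac L\beta+x-\omega\ell-\Big(\frac1R+\frac{P\sigma^2}{9}+\frac{2m_3}{9\sigma^2}\Big)\log\frac1\beta+O(1).
\]
The strategy of Proposition \ref{P4} is optimal up to $O(1)$. If $V_0$ and $R_0$ are the value function and the adjustment coefficient without reinsurance, then
\begin{equation}\label{worth}
V(x)-V_0(x)=\Big(\frac1{R_0}-\frac1R\Big)\log\frac1\beta+O(1).
\end{equation}
\end{theorem}

\begin{proof}
Only \eqref{worth} needs a comment. The function $\kappa_{T_0}$ is negative near $0$, and it is finite and nonnegative at $R$. So Assumption \ref{A2} also holds for $\cN$, with $R_0\le R$. Subtract the two expansions.
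\end{proof}

\section{Examples}\label{S5}

Let $u(c)=c^p/p$ with $0<p<1$, divided by $\mu^{p-1}$ as before. Then $L=\mu/p$, $\gamma=(1-p)/\mu$ and $P=(2-p)/\mu$.

\emph{The diffusion model.} In the model of \cite{LP} with $\eta>\theta$,
\[
\ell=\Big(\frac{(1-p)b^4}{2\theta a\beta}\Big)^{1/3},\qquad
\frac1R=\begin{cases}2b^2(\eta-\theta)/(\eta^2a),&\eta\le2\theta,\\ b^2/(2\theta a),&\eta\ge2\theta.\end{cases}
\]
By \eqref{worth}, proportional reinsurance is worth
\[
\frac{b^2\big((2\theta-\eta)^+\big)^2}{2\theta a\eta^2}\,\log\frac1\beta+O(1).
\]
The coefficient does not depend on the risk aversion.

\emph{Exponential claims.} Let $a=b=0$, let the claims be exponential with mean $1$, and take the menu $\cN$. The coefficient of $\log(1/\beta)$ in the loss is
\[
\frac{1+\theta}\theta+\frac{2(2-p)}{9\theta}+\frac23 .
\]
For the diffusion with the same $\mu$ and $\sigma$ it is $1/\theta+2(2-p)/(9\theta)$. So the diffusion approximation overstates the value by $\frac53\log(1/\beta)+O(1)$, for every $\theta$ and $p$.

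\emph{Large portfolios with Pareto claims.} Replace $(a,b^2,\nu)$ by $(na,nb^2,n\nu)$ and keep $\beta$ fixed. A time change shows that the loss, measured in money, is that of the original model at discount rate $\beta/n$. If $\bar\nu(z)\sim kz^{-\alpha}$, then by Theorem \ref{T1} it has the following order as $n\to\infty$.
\[
\begin{array}{l|ccc}
&1<\alpha<3&3\le\alpha<5&\alpha\ge5\\ \hline
\text{no or proportional reinsurance}&n^{2/(\alpha+1)}&n^{2/(\alpha+1)}&n^{1/3}\\
\text{all treaties}&n^{1/\alpha}&n^{1/3}&n^{1/3}
\end{array}
\]
In all these cases proportional reinsurance leaves even the leading constant unchanged. Excess-of-loss cover lowers the exponent whenever $\alpha<5$.

\section{Conclusions}\label{S6}

At small discount rates, and for claims of finite variance, the diffusion model gives the correct leading loss exactly when the tail is $o(z^{-5})$. If all treaties are available, the condition weakens to $o(z^{-3})$. In these cases two thirds of the loss is the cost of holding capital and one third comes from fluctuating dividends. Under the Cram\'er condition and non-cheap reinsurance, the menu affects the value only through its largest adjustment coefficient, up to a bounded amount.

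Our results are asymptotic and concern initial reserves of order $s$. Theorems \ref{T1} and \ref{T2} allow cheap reinsurance, but Theorem \ref{T3} does not. For finite-variance tails outside regimes (a) and (b) we have shown that the Airy law fails, but we have not determined what replaces it.

\end{document}
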